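# Programming Deep Matrix Factorization by Step Sizes: Arbitrary Spectral Bias and the Cost of Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a deep matrix factorization, started near zero and run with a constant step size, passes close to the best low-rank approximations of the ground truth. Chou, Gieshoff, Maly and Rauhut computed when this happens. We ask how far their results can be improved by positive step sizes that are chosen in advance. At every depth $N\ge2$, the step sizes alone can make gradient descent discard a prescribed part of the spectrum and apply a prescribed positive rational function to the rest. In particular, at fixed accuracy, a best low-rank approximation across a spectral gap $\gamma$ is reached in $O(\log(1/\gamma))$ iterations, which is optimal. If the loss may never increase, then accuracy $\varepsilon$ from a small initialization costs $\gamma^{-1}\varepsilon^{2/N-1}$ iterations up to logarithmic factors, and a constant step size attains this. A single increase of the loss already reduces the cost to a polylogarithmic one.

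## 1 Introduction

Which predictors a network visits during training depends on its parameterization and on the optimizer. Deep matrix factorization is a model in which this implicit bias can be followed step by step. Given a symmetric ground truth $\widehat W\in\mathbb R^{n\times n}$, normalized by $\|\widehat W\|\le1$, one minimizes
$$\mathcal L(W_1,\dots,W_N)=\tfrac12\|W_N\cdots W_1-\widehat W\|_F^2 .$$
Chou, Gieshoff, Maly and Rauhut [1] analyzed gradient descent with a small constant step size and identical initialization. They showed that large positive eigenvalues are learned first. They also located time intervals on which the product matrix resembles the best rank-$L$ approximation $\widehat W_L$. These intervals come late when the gap between the $L$-th eigenvalue and the next one is small.

This article asks which of these conclusions are forced by the factorization. We keep the loss and the initialization of [1], and let only the step size vary:
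$$W_j(k+1)=W_j(k)-\eta_k\nabla_{W_j}\mathcal L,\qquad W_j(0)=\alpha I. \tag{1}$$
A *schedule of length $K$* is a list $\eta_0,\dots,\eta_{K-1}$ of positive numbers, chosen without seeing $\widehat W$. The induction in [1, Lemma 2.1] does not need a constant step size. It gives $W_j(k)=d_k(\widehat W)$ for all $j$, where the polynomials $d_k(\lambda)$ satisfy
$$d_{k+1}=d_k-\eta_k\,d_k^{N-1}(d_k^N-\lambda),\qquad d_0=\alpha. \tag{2}$$
The product matrix is therefore $W(k)=d_k(\widehat W)^N$. All bounds below are independent of $n$, and the constants $c,C>0$ depend only on $N\ge2$.

### 1.1 Contribution and Outline

| Schedules | Upper bound | Lower bound |
|---|---|---|
| Loss never increases, as in [1] | $\gamma^{-1}\varepsilon^{2/N-1}\log\frac1{\gamma\varepsilon}$ | $\gamma^{-1}\varepsilon^{2/N-1}/\log\frac1{\gamma\varepsilon}$ |
| Loss increases only in the first step | $\log^2\frac1{\gamma\varepsilon}\,\log^2\frac1\varepsilon$ | $\log\frac1\gamma$ |
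| Arbitrary | $\log\frac1{\gamma\varepsilon}\,\log\frac1\varepsilon$ | $\log\frac1\gamma$ |

*Table 1: Iterations needed to approximate $\widehat W_L$ to accuracy $\varepsilon$ from a small initialization, for a spectral gap $\gamma$ at a fixed location. Constants are omitted, and the parameter ranges are given in the theorems.*

**I. Arbitrary spectral bias.** In the first theorem, a polynomial $S$ selects the eigenvalues that are kept, and a rational function $P/Q$ says what becomes of them.

**Theorem 1.1.** *Let $\alpha\in(0,1]$ and $\gamma,\varepsilon\in(0,\frac12]$. Let $P,Q,S$ be real polynomials of degree at most $J$ and of modulus at most $1$ on $[-1,1]$, with $S$ even. Define*
$$\Omega_1=\{\lambda\in[\alpha^N+\gamma,1]:\ P(\lambda),Q(\lambda),S(\lambda)\ge\gamma\},$$
$$\Omega_0=\{\lambda\in[-1,1]:\ |\lambda-\alpha^N|\ge\gamma,\ S(\lambda)\le-\gamma\},$$
*and $T=J+\log\frac1{\gamma\varepsilon}\log\frac1\varepsilon$. There are schedules for which*
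$$\Big|d_K^N-\frac PQ\Big|\le\varepsilon\frac PQ\ \text{ on }\Omega_1,\qquad |d_K|^N\le\varepsilon\ \text{ on }\Omega_0, \tag{3}$$
*and $\eta_k<1/(3N-2)$ for all $k\ge1$. On $\Omega_0\cup\Omega_1$, either one of the following can be achieved in addition.*

*(a) $K\le CT$, and $|d_k|\le(2^J/(\gamma\varepsilon))^C$ for all $k$.*

*(b) $K\le CT^2$, and $|d_k(\lambda)^N-\lambda|$ decreases in every step after the first.*

**Remark 1.2.** Let $f=P/Q$ on $\Omega_1$ and $f=0$ on $\Omega_0$. If the spectrum of $\widehat W$ lies in $\Omega_0\cup\Omega_1$, then
$$\|W(K)-f(\widehat W)\|\le\varepsilon\max\{1,\|f(\widehat W)\|\}.$$
Only the first step violates the step size condition of [1, Theorem 1.1]. Some neighborhood of $\alpha^N$ has to be excluded, because $d_k(\alpha^N)=\alpha$ for every schedule.

For examples, let the spectrum lie in $[1/\kappa,1]$ and let $\alpha^N\le1/(2\kappa)$.

- With $P=\lambda$ and $Q=S=1$, the ground truth is recovered to relative accuracy $\varepsilon$ in $O(\log\frac\kappa\varepsilon\log\frac1\varepsilon)$ steps. The bounds in [1, Theorem 2.4] are of order at least $\kappa^{2-2/N}$.
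- With $P=S=1$ and $Q=\lambda$, gradient descent on the same loss outputs $\widehat W^{-1}$.
- With $P=\lambda$, $Q=1$ and $S=\tau^2-\lambda^2$, it keeps the eigenvalues below $\tau$ and discards those above. This reverses the bias found in [1].

**II. The cost of low rank.** Let $\tau\in(0,\frac14]$ and $\gamma,\varepsilon,\alpha^N\in(0,\tau/4]$, and put
$$\Sigma=[\tau/2,\tau-\gamma]\cup[\tau+\gamma,1].$$
A schedule *truncates* if $\|W(K)-\widehat W_L\|\le\varepsilon$ for every $\widehat W$ with spectrum in $\Sigma$, where $L$ is the number of eigenvalues above $\tau$. It is a *descent schedule* if the loss is non-increasing for every such $\widehat W$.

**Theorem 1.3.** *There is a truncating schedule with $K\le C\log\frac1{\gamma\varepsilon}\log\frac1\varepsilon$. Every truncating schedule satisfies*
$$K\ge\frac{\log(1/\gamma)}{4\log(2N-1)}-C .$$

**Theorem 1.4.** *There is $c>0$ such that, for $\tau\le c$, $\varepsilon\le c\tau$ and $\gamma\le c\tau/\log(1/\varepsilon)$, every truncating descent schedule satisfies*
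$$K\ge\frac{c}{\gamma\,\varepsilon^{1-2/N}\log\frac1{\gamma\varepsilon}} .$$
*Conversely, for a suitable $\alpha$, the constant step size $1/(3N)$ gives a truncating descent schedule with $K\le C_\tau\gamma^{-1}\varepsilon^{2/N-1}\log\frac1{\gamma\varepsilon}$.*

Thus the mechanism of [1] is optimal up to logarithms as long as the loss must decrease. By Theorem 1.1(b), exempting one step gives an exponential improvement.

**III. Other initializations.** For two tied factors, the initialization need not commute with the ground truth. Consider gradient descent on $\frac14\|XX^\top-\widehat W\|_F^2$,
$$X_{k+1}=X_k-\eta_k(X_kX_k^\top-\widehat W)X_k .$$

**Theorem 1.5.** *In the setting of Theorem 1.1 let $N=2$, and let $\kappa_0\ge1$. There is a schedule with $K\le C(T+\log\kappa_0)$ such that*
$$\|X_KX_K^\top-f(\widehat W)\|\le2\varepsilon\max\{1,\|f(\widehat W)\|\}$$
*for all $\widehat W\succeq(\alpha^2+\gamma)I$ with spectrum in $\Omega_0\cup\Omega_1$ and all $X_0\in\mathbb R^{n\times n}$ with singular values in $[\alpha/\kappa_0,\alpha]$.*

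The construction starts with a long step that sends the iterate far from the ground truth. There, its small deviation from a known reference value serves as a memory cell. Section 2 shows that gradient steps can apply a quadratic map to this cell, and Section 3 builds the filters from such maps. Section 4 proves Theorems 1.3 and 1.4, and Section 5 lists what remains open.

### 1.2 Related Work

Incremental learning with a constant step size is analyzed in [1, 2, 3], and convergence from the identity in [4]. The closest recent work is by Wang and Chou [5]. They give conditions under which the intervals of [1] are non-empty, again for a constant step size.

Jain et al. [6] proved that gradient descent with a fixed step size needs $\Omega(\kappa)$ iterations for the matrix square root. For rectangular factorizations, Xu et al. [7] obtain $O(\kappa\log\frac1\varepsilon)$ with momentum. They also note that a long first step acts as a multiplication by the ground truth. Preconditioning gives a polylogarithmic dependence on $\kappa$ [8].

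For general smooth strongly convex functions, the silver schedule [9] improves the dependence on the condition number to about $\kappa^{0.79}$, and this exponent is optimal [10, 11]. Oymak [12] obtains a logarithmic dependence from long steps when the Hessian spectrum consists of two clusters. Our results need no clustering. We know of no published polylogarithmic bound for (1), and of no published description of the filters that it can realize.

Several ingredients are borrowed.

- The normalization in Section 2.2 is a Newton–Schulz iteration [13].
- Computing spectral projectors by iterating quadratic maps is standard [14], and the particular map we use is Valiant's [15].
- Deriving operations as limits of others is the method of border complexity [16], also used for narrow networks [17].
- Lemma 3.2 uses Koenigs' linearization. The near-constancy that it quantifies is familiar from branching processes [18].

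### 1.3 Notation

We write $\|\cdot\|$ for the operator norm and set
$$m=2N-2,\qquad p=2N-1,\qquad \rho_*=m/p .$$
Constants may change from line to line, and $C_\tau$ may also depend on $\tau$. For $B\ge2$, the symbol $O_B(x)$ denotes a quantity of modulus at most $B^Cx$. A superscript $+$ marks the value after one step.

## 2 The Dynamics of Gradient Descent with Varying Step Sizes

A *basic instruction* is a map
$$\pi(z)=b-g\big((z-t)^2+\lambda\big),\qquad g>0 .$$
It has *size $B$* if $|b|,|t|,g,1/g\le B$. A *basic program* is a list $\pi_1,\dots,\pi_\ell$ of basic instructions. A *$B$-run* of the program at $\lambda$ is a sequence $z_0,\dots,z_\ell$ with $|z_i-\pi_i(z_{i-1})|\le1/B$. We show that (2) can execute such programs. Throughout, $|\lambda|\le1$.

### 2.1 Executing One Instruction

Write $d=R(1+\delta)$ and $u=\lambda/R^N$, where the *reference* $R\ne0$ does not depend on $\lambda$. For $\rho<1$, the step size $\eta=(1-\rho)R^{-m}$ is positive, since $m$ is even. We call this a *step of ratio $\rho$*. For $|\delta|\le1$, expanding (2) gives
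$$d^+=R\Big[\rho+(p\rho-m)\delta+(1-\rho)\Big(u-\tfrac{pm}2\delta^2+O(|u\delta|+|\delta|^3)\Big)\Big]. \tag{4}$$
If $\rho\neq0$, we take $\rho R$ as the new reference. Then $u^+=\rho^{-N}u$ and
$$\delta^+=\Big(p-\frac m\rho\Big)\delta+\Big(\frac1\rho-1\Big)\Big(u-\tfrac{pm}2\delta^2+O(|u\delta|+|\delta|^3)\Big). \tag{5}$$

The ratio $\rho_*$ removes the term linear in $\delta$. As $\rho$ ranges over
$$\mathcal I=[\rho_*,\,m/(p-\tfrac12)]\subset[\tfrac23,1),$$
the multiplier $p-m/\rho$ ranges over $[0,\frac12]$. Ratios near $-1$ amplify $\delta$, as the next lemma shows.

**Lemma 2.1.** *For small $\theta>0$ put*
$$\rho_-=-(1-\theta^{1/N}),\qquad \mu=p-\frac m{\rho_-},\qquad \beta=\frac{1-1/\rho_-}{\mu-\rho_-^{-N}} .$$
*Let $|\delta|,|u|\le E$ and $k=O(\log\frac1\theta)$, and let $\mu^kE$ be sufficiently small. Then $k$ steps of ratio $\rho_-$ multiply the reference by $(-1)^k(1+o(1))$ as $\theta\to0$, and turn $\delta$ into*
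$$\mu^k(\delta-\beta u)+O\big(|u|+(\mu^kE)^2\big).$$

*Proof.* The first claim holds because $k\theta^{1/N}\to0$. In particular $|u_i|\le2|u|$ for $i\le k$. By (5) and the choice of $\beta$, the numbers $e_i=\delta_i-\beta u_i$ satisfy $e_{i+1}=\mu e_i+O(e_i^2+E^2)$. Since $\mu\ge5$, induction gives $e_i=O(\mu^iE)$ and $\mu^{-i}e_i=e_0+O(\mu^iE^2)$. ∎

We will also use the identity
$$\frac{|(d^+)^N-\lambda|}{|d^N-\lambda|}=|\rho|^N\,\frac{|(1+\delta^+)^N-u^+|}{|(1+\delta)^N-u|}. \tag{6}$$
For $\theta\le B^{-C}$, it shows that a step decreases the error $|d^N-\lambda|$ whenever $|\rho|\le1-\theta^{1/N}$ and $\delta,\delta^+,u,u^+=O_B(\theta^{2/N})$.

For a constant $\chi>0$, we encode a number $z$ as
$$\langle z\rangle_\theta=R_\theta(1+\theta z),\qquad R_\theta=(\chi\theta^2)^{-1/N}.$$

**Lemma 2.2.** *Each of the following holds for a suitable $\chi=\chi(N)$. Let $\pi$ be a basic instruction of size $B$, let $|z|\le B$, and let $\theta\le B^{-C}$. The step sizes below do not depend on $z$ or $\lambda$.*

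*(a) Three steps take $\langle z\rangle_\theta$ to $\langle\pi(z)+O_B(\theta)\rangle_\theta$.*

*(b) $O(\log\frac1\theta)$ steps, each decreasing the error, take $\langle z\rangle_\theta$ to $\langle\pi(z)+O_B(\theta^{1/N})\rangle_{\theta'}$, where $\theta'=2^N\theta$.*

*Proof.* Start from the reference $R_0=R_\theta(1+\theta t)$. Then
$$\delta_0=\theta(z-t)+O_B(\theta^2),\qquad u_0=\chi\theta^2\lambda+O_B(\theta^3).$$
A step of ratio $\rho_*$ gives $u_1=\rho_*^{-N}u_0$ and
$$\delta_1=\frac{u_0}m-\frac p2\theta^2(z-t)^2+O_B(\theta^3).$$
Let $\beta_0=1/p$ in case (a), and $\beta_0=2/(p+m-(-1)^N)\ge1/p$ in case (b). Since $\rho_*^{-N}/p>1/m$, the constant $\chi=\frac p2(\beta_0\rho_*^{-N}-\frac1m)^{-1}$ is positive. With this choice,
$$\delta_1-\beta_0u_1=-\tfrac p2\theta^2\big((z-t)^2+\lambda\big)+O_B(\theta^3). \tag{7}$$
It remains to amplify this quantity.

(a) Take a step of ratio $-\Theta$, where $\Theta=2g/(pm^2\theta)$. By (5),
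$$\delta_2=p(\delta_1-u_1/p)+O_B(\theta^3),\qquad u_2=O_B(\theta^4).$$
Next, step to the reference $R_\theta(1+\theta b)$. The ratio of this step is negative, with $1/\rho=-\Theta\rho_*(1+O_B(\theta))$. Hence
$$\delta_3=m\rho_*\Theta\,\delta_2+O_B(\theta^2)=-g\theta\big((z-t)^2+\lambda\big)+O_B(\theta^2).$$
The iterate $R_\theta(1+\theta b)(1+\delta_3)$ has the required form.

(b) Put $G=2g\theta'/(p\theta^2)\ge1$, and let $k$ be the least odd number with $\mu^k\ge G$. Take $k$ steps of ratio $\rho_-$, then one step of ratio $\rho'\in\mathcal I$, and then step to the reference $R_{\theta'}(1+\theta'b)$.

Since $R_{\theta'}=R_\theta/4$, the last ratio is $-(1+o(1))/(4\rho_*\rho')\in[-\frac23,-\frac15]$, so its multiplier is at least $2$. The product of the last two multipliers is continuous in $\rho'$ and therefore takes every value in $[0,1]$. Choose $\rho'$ so that it equals $G/\mu^k$.

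Apply Lemma 2.1 with $E=O_B(\theta^2)$, and note that $\beta=\beta_0+O(\theta^{1/N})$. Together with (5) and (7), this shows that the final deviation is
$$G(\delta_1-\beta u_1)+O_B(\theta^2)=-g\theta'\big((z-t)^2+\lambda\big)+O_B(\theta^{1+1/N}).$$
Every step decreases the error by (6). ∎

### 2.2 Executing a Program

If $d$ solves (2) with parameter $\lambda$, then $-d$ solves it with parameter $(-1)^N\lambda$, and the error is the same. Accordingly, put $\lambda'=\lambda$ if $\lambda>\alpha^N$, and $\lambda'=(-1)^N\lambda$ otherwise.

**Proposition 2.3.** *Let a basic program of length $\ell\ge1$ and size $B\ge1/\gamma$ be given. There are two schedules with the following property. Suppose that $|\lambda-\alpha^N|\ge\gamma$, and that all $B$-runs at $\lambda'$ with $|z_0|\le1$ are bounded by $B$. Then $\operatorname{sign}(\lambda-\alpha^N)\,d_K(\lambda)$ is within $1/B$ of the endpoint of such a run. Moreover:*

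*(a) the first schedule has $K\le3\ell+C\log B$ and $|d_k|\le B^C$;*

*(b) the second has $K\le C\ell(\ell+\log B)$ and decreases the error in every step after the first.*

*Both satisfy $\eta_k<1/(3N-2)$ for $k\ge1$.*

*Proof.* Let $\theta=B^{-C}$ in case (a) and $\theta=2^{-N\ell}B^{-C}$ in case (b), with $C$ large.

*Normalization.* Put $k_0=\lceil(2m+1)\log(6/(\gamma\theta))\rceil$ and $\Gamma_k=\rho_*^{k-k_0}R_\theta$. Take $\eta_0=\Gamma_0/(3\alpha^{N-1})$, so that
$$d_1=\alpha+\tfrac13\Gamma_0(\lambda-\alpha^N).$$
This has the sign of $\lambda-\alpha^N$, and $|d_1|/\Gamma_0\in[\gamma/6,1]$. By the symmetry above, we may assume that $d_1>0$ and that the parameter is $\lambda'$.

Take $k_0$ steps of ratio $\rho_*$ along the references $\Gamma_k$. For $x_k=d_{k+1}/\Gamma_k\in(0,1+\theta]$, equation (2) reads
$$x_{k+1}=\nu(x_k)\big(1+O(\theta^2)\big),\qquad \nu(x)=x\,(p-x^m)/m . \tag{8}$$
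We have $\nu\le\nu(1)=1$ and $\nu'(1)=0$. So $x_k$ never exceeds $1+\theta$, and the interval $[1-\theta,1+\theta]$ is invariant. If $x_k\le1-\theta$, then $x_{k+1}\ge x_k(1+\frac{1-x_k}{2m})$, which implies
$$\frac1{x_{k+1}}-1\le\frac{2m}{2m+1}\Big(\frac1{x_k}-1\Big).$$
After $k_0$ steps, the iterate is therefore $\langle z_0\rangle_\theta$ with $|z_0|\le1$. During this phase $d\ge\gamma R_\theta/6\ge2$, so $d$ and the error both decrease.

*Execution.* Apply the relevant part of Lemma 2.2 to each instruction. In case (b), the parameter $\theta$ grows but stays at most $B^{-C}$. By induction, the encoded numbers form a $B$-run. We arrive at $\langle z\rangle_\theta$, where $z$ is its endpoint and $\theta$ now denotes the current parameter.

*Output.* Let $k$ be the least odd number with $\mu^kR_\theta\theta\ge2$. Since $R_\theta\theta\le C$, we have $\mu^k\theta=O(1/R_\theta)$. Take $k$ steps of ratio $\rho_-$, reaching a reference $R'=-(1+o(1))R_\theta$. Then take one step of ratio $\rho'\in\mathcal I$ and one of ratio $0$. By Lemma 2.1, (5) and (4), the result is
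$$m|R'|(p\rho'-m)\mu^k\theta\,\big(z+O(\theta)\big)+O_B(1/R_\theta).$$
As $\rho'$ ranges over $\mathcal I$, the prefactor goes from $0$ to at least $1$. Choose $\rho'$ so that it equals $1$. The result is then within $1/B$ of $z$. The last step decreases the error because $R_\theta\gg B$, and the other steps do so by (6).

Summing the three phases gives the stated lengths. In case (a), all references are at most $B^C$ in modulus. Every step size after the first is $O_B(\theta^{-1}R_\theta^{-m})=O_B(\theta)$, which is less than $1/(3N-2)$. ∎

**Remark 2.4.** If the large initialization $\alpha=R_\theta$ is allowed, the normalization can be omitted, and schedule (b) never increases the loss. So Theorem 1.4 needs its assumption that $\alpha$ is small.

## 3 Programming the Implicit Bias

### 3.1 Derived Instructions

Call a family of maps $\pi(z,\lambda)$ with finitely many real parameters *available* if there is $C$ with the following property. For every $B\ge2$ and all parameters bounded by $B$, there is a basic program of length at most $C$ and size $B^C$ such that each $B^C$-run with $|z_0|\le B$ and $|\lambda|\le1$ is bounded by $B^C$ and ends within $1/B$ of $\pi(z_0,\lambda)$.

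**Lemma 3.1.** *The families $az+b$, $\ b+a(z-t)^2$, and $V(\lambda)z$ with $\deg V\le2$ are available.*

*Proof.* We use a closure rule. Suppose that for each $s\in(0,1]$, a family is approximated on $|z|\le B$, $|\lambda|\le1$ to within $sB^C$ by a composition of boundedly many available maps with parameters at most $(B/s)^C$. Then the family is available. To see this, take $s$ to be a large negative power of $B$. The parameters, the intermediate values, and the Lipschitz constants within distance $1$ of these values are then bounded by a power of $B$. It suffices to apply the definition to each map with a still higher power of $B$.

The family $b-w^2((z-t)^2+\lambda)$ is available, by taking $g=w^2+B^{-C}$. The identity
$$b+\frac{a^2}{4s^2}-s^2\Big(\big(z-\tfrac a{2s^2}\big)^2+\lambda\Big)=az+b-s^2(z^2+\lambda)$$
gives the affine maps, and hence also $z^2+\lambda$. The identities
$$s^2\big((z/s)^2+\lambda\big)=z^2+s^2\lambda,\qquad \big(sz+\tfrac1{2s}\big)^2+\lambda-\tfrac1{4s^2}=z+\lambda+s^2z^2$$
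then give $z^2$ and $z+\lambda$. This settles the first two families.

Let $\mathcal V$ be the set of polynomials $V$ for which $z+V(\lambda)$ is available. For $V\in\mathcal V$, the family $z+aV$ is available. Indeed, it equals $a(z/a+V)$ when $|a|\ge1$, and any $a$ is a sum of two numbers with moduli in $[1,B+1]$. So $\mathcal V$ is a vector space containing $1$ and $\lambda$. It is closed under squaring, because
$$s^{-2}\big[(1+sV+\tfrac12s^2z)^2-1-2sV\big]=z+V^2+sVz+\tfrac14s^2z^2 .$$
By polarization, $\mathcal V$ contains all polynomials. Thus adding a polynomial of degree at most $4$, with its coefficients as parameters, is available. Finally,
$$\tfrac1{2s}\big[(sz+V)^2-V^2\big]=Vz+\tfrac s2z^2$$
gives the third family. ∎

### 3.2 Fractional Powers

To control $W=d^N$, we need $N$-th roots over a wide range of scales. They come from the passage of an orbit from a repelling to an attracting fixed point.

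For $h\in(0,\frac12]$, let
$$q(z)=z+hz(1-z),\qquad a=a(h)=\frac{-\log(1-h)}{\log(1+h)} .$$
From $a-1=-\log(1-h^2)/\log(1+h)$ we get $h\le a-1\le2h$. Write $q^j$ for the $j$-th iterate.

**Lemma 3.2.** *There is $c_h\in[-3,3]$ such that, for all $z\in(0,\frac12]$ and $j\ge0$,*
$$\left|\log\frac{1-q^j(z)}{e^{c_h}(1-h)^jz^{-a}}\right|\le4z+\frac2{z(1+h)^j}+26e^{-\pi^2/h}.$$

*Proof.* The map $q$ is an increasing bijection of $(0,1)$. For $z\in(0,1)$, let $z_k=q^k(z)$, $k\in\mathbb Z$. The odds $z_k/(1-z_k)$ grow by a factor of at least $1+h$ per step. So the following products converge locally uniformly:
$$\Psi(z)=\lim_{k\to\infty}\frac{1-z_k}{(1-h)^k}=(1-z)\prod_{k\ge0}\Big(1+\frac{h(1-z_k)}{1-h}\Big),$$
$$\Phi(z)=\lim_{k\to\infty}(1+h)^kz_{-k}=z\prod_{k\ge1}\Big(1+\frac{hz_{-k}}{1+h-hz_{-k}}\Big).$$
They satisfy $\Psi\circ q=(1-h)\Psi$ and $\Phi\circ q=(1+h)\Phi$. Using $hz_k(1-z_k)=z_{k+1}-z_k$ and telescoping, we get
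$$0\le\log\frac{\Psi(z)}{1-z}\le2\,\frac{1-z}z,\qquad 0\le\log\frac{\Phi(z)}z\le\frac z{1-z}. \tag{9}$$

The function $\Psi$ is continuous and strictly decreasing. By its functional equation, its range is $(0,\infty)$. Put $H=\Phi\circ\Psi^{-1}$, and extend the inverse of $q$ by
$$\psi(y)=\frac{1+h-\sqrt{(1+h)^2-4hy}}{2h},\qquad y<1 .$$
For $t>0$, let $y_k=\psi^k(1-(1-h)^kt)$. By (9), $\Psi(y_k)\to t$, so $y_k\to\Psi^{-1}(t)$. Using (9) again,
$$H(t)=\lim_{k\to\infty}(1+h)^k\,\psi^{2k}\big(1-(1-h)^kt\big).$$

The map $\psi$ sends $(-\infty,1)$ into itself. It is operator monotone there, because the square root is. Compositions and pointwise limits preserve this property, so $-H$ is operator monotone on $(0,\infty)$. By Löwner's theorem [19, Chapter V], a non-constant operator monotone function on $(0,\infty)$ extends analytically to $\mathbb C\setminus(-\infty,0]$ and maps the upper half-plane into itself.

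Consequently $G(s)=s+a\log H(e^s)$ is analytic on $|\operatorname{Im}s|<\pi$, is real on $\mathbb R$, and satisfies $|\operatorname{Im}G|\le2\pi$. Since $H((1-h)t)=(1+h)H(t)$, it has the period $\varpi=-\log(1-h)\le2h$.

Expand $G(s)=\sum_l G_le^{2\pi ils/\varpi}$. For $l\neq0$, the $l$-th Fourier coefficient of $x\mapsto\operatorname{Im}G(x+iy)$ has modulus $|G_l|\sinh(2\pi|l|y/\varpi)$. Letting $y\to\pi$ gives $|G_l|\le2\pi/\sinh(\pi^2|l|/h)$. Summing over $l\ne0$ and putting $c_h=G_0$, we obtain
$$|\log\Psi(z)+a\log\Phi(z)-c_h|\le26e^{-\pi^2/h}\qquad(0<z<1). \tag{10}$$
At $z=\frac12$, (9) and (10) give $|c_h|\le3$. The claim follows from (9), (10), the identity $\Psi(z_j)=(1-h)^j\Psi(z)$, and the bound $(1-z_j)/z_j\le z^{-1}(1+h)^{-j}$. ∎

#### Proof of Theorem 1.1

We first note how to multiply by a polynomial $V\neq0$ of degree $D$ with $|V|\le3$ on $[-1,1]$. Write
$$V=v_0\prod_i\frac{\lambda-\zeta_i}{\max\{1,|\zeta_i|\}} .$$
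By Jensen's formula, $|v_0|$ is at most the maximum of $|V|$ on the unit circle. By Bernstein's growth estimate, this maximum is at most $3(1+\sqrt2)^D$. Pairing conjugate roots gives $O(D+1)$ instructions from Lemma 3.1. Their parameters and the product of their Lipschitz constants are at most $C^{D+1}$.

Let $U=P^{N-1}Q$. On $\Omega_1$ we have $U\in[\gamma^N,1]$ and $(P/Q)^{1/N}=PU^{-1/N}$. Let $r$ be the least integer with $2^r\ge4\log(1/\varepsilon)$, and put
$$M=N2^r,\qquad \xi=\frac\varepsilon{16M},\qquad\sigma=\frac\xi{12}.$$
By continuity, there is $h\in[\frac1{2M},\frac1M]$ with $a(h)=1+1/M$. Since $M\ge8$ and $e^{-M}\le\varepsilon$, we have $26e^{-\pi^2/h}\le\xi$.

We follow a program on $\Omega_1$ and on $\Omega_-=\{\lambda\in[-1,1]:S(\lambda)\le-\gamma\}$.

1. Set $z=1$, multiply by $S/3$, and add $z_*=(\sqrt5-1)/2$.

2. Iterate $v(z)=1-(1-z^2)^2$. This increasing map of $[0,1]$ has exactly the fixed points $0,z_*,1$, with $v'(0)=v'(1)=0$ and $v'(z_*)>1$. After $O(\log\frac1{\gamma\varepsilon})$ iterations, $z$ is within $\xi\gamma^N/12$ of $1$ on $\Omega_1$ and of $0$ on $\Omega_-$.

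3. Replace $z$ by $x=2+(U-2)z$. Up to a factor in $[e^{-\xi/2},e^{\xi/2}]$, this equals $U$ on $\Omega_1$ and $2$ on $\Omega_-$. In particular, $x\in[\gamma^N/2,3]$.

4. Let $j$ be the least integer with $(1+h)^j\ge4/(\sigma\xi\gamma^N)$, and compute
$$e^{-c_h}\sigma^a(1-h)^{-j}\big(1-q^j(\sigma x)\big).$$
Each error term in Lemma 3.2 is at most $\xi$. Up to a factor in $[e^{-4\xi},e^{4\xi}]$, the result is $U^{-1-1/M}$ on $\Omega_1$ and $2^{-a}$ on $\Omega_-$.

5. Multiply by $U$, square $r$ times, and multiply by $P$.

On $\Omega_1$, the output $F$ equals $(P/Q)^{1/N}$ up to a factor in $[e^{-\varepsilon/(4N)},e^{\varepsilon/(4N)}]$, and $F\ge\gamma$. On $\Omega_-$, we have $|F|\le e^{-2^r/2}\le\varepsilon^2$. So (3) holds for any output within $\varepsilon\gamma/(8N)$ of $F$. The program has length $O(T)$, since $j=O(M\log\frac1{\gamma\varepsilon})$.

We next bound its sensitivity to errors. Give each instruction a Lipschitz constant, at least $1$, on the neighborhood of radius $1$ of its exact input. The products of these constants are bounded as follows.

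- The polynomial multiplications and affine maps contribute $(2^J/(\gamma\varepsilon))^C$.
- Each iteration of $v$ contributes $16$.
- The iterations of $q$ contribute $(1+3h)^j\le(\gamma\varepsilon)^{-C}$.
- The squarings contribute at most $4^r\cdot2/\gamma$.

The total product, all parameters and all exact values are thus at most $B_0=(2^J/(\gamma\varepsilon))^C$.

Apply Lemma 3.1 to each instruction, with a sufficiently high fixed power of $B_0$. This gives a basic program of length $O(T)$ and size $B=B_0^C$. On $\Omega_1\cup\Omega_-$, its $B$-runs with $|z_0|\le1$ are bounded by $B$ and end within $\varepsilon\gamma/(16N)$ of $F$.

For $\lambda\in\Omega_1$ we have $\lambda'=\lambda$. For $\lambda\in\Omega_0$ we have $\lambda'\in\Omega_-$, because $S$ is even. Since $\log B=O(T)$, Proposition 2.3 gives both schedules. ∎

### 3.3 Non-Commuting Initialization

#### Proof of Theorem 1.5

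Use schedule (a), but lengthen the normalization to $k_0+k_1$ steps, where now $k_0=\lceil5\log(6\kappa_0/(\gamma\theta))\rceil$. The references $\Gamma_k$ still end at $R_\theta$. Since $\gamma I\preceq\widehat W-X_0X_0^\top\preceq I$, the singular values of $X_1/\Gamma_0$ lie in $[\gamma/(3\kappa_0),1]$.

Put $Y=X_{k+1}/\Gamma_k$, $Z=YY^\top$ and $A=\widehat W/\Gamma_k^2$, so that $\|A\|=O(\theta^2)$. Then
$$Y^+=\big(I+A(3I-Z)^{-1}\big)\cdot\tfrac12(3I-Z)Y .$$
The singular values of $Y$, suitably labelled, therefore obey (8). From step $k_0$ on, $\|Z-I\|\le3\theta$.

The update of $Z$ is
$$Z^+=\tfrac14(3I-Z+A)\,Z\,(3I-Z+A).$$
Its derivative in $Z$ vanishes at $(Z,A)=(I,0)$. So it is $O(\theta)$-Lipschitz in operator norm on the ball $\|Z-I\|\le3\theta$.

Compare with the trajectory restarted at step $k_0$ from $Y=I$. That trajectory commutes with $\widehat W$, so the proof of Theorem 1.1 applies to it. After $k_1$ further steps, the two matrices $XX^\top$ differ by at most $R_\theta^2\theta^{k_1/2}$.

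Each of the remaining $O(T)$ steps acts on $XX^\top$ by a cubic map. This map is $\theta^{-C}$-Lipschitz within distance $1$ of the comparison trajectory. Taking $k_1=\lceil CT\rceil$ makes the final difference at most $\varepsilon$. ∎

## 4 The Cost of Low Rank

Write $\lambda_\pm=\tau\pm\gamma$. By (2), truncation and descent are properties of the scalar trajectories $d_k(\lambda)$, $\lambda\in\Sigma$.

### 4.1 Arbitrary Schedules

#### Proof of Theorem 1.3

For the upper bound, apply Theorem 1.1(a) with $P=\lambda$, $Q=1$, $S=\lambda^2-\tau^2$, and with $\tau\gamma\ge\gamma^2$ in place of $\gamma$. Part (b) gives the second row of Table 1 in the same way.

For the lower bound, note that $d_K$ has degree $D\le(2N-1)^K$. It is bounded by $2$ on $[\lambda_+,1]$, an interval of length at least $\frac12$. On such an interval, Markov's inequality states that $\|V'\|_\infty\le4D^2\|V\|_\infty$ for polynomials $V$ of degree at most $D$. Applying it repeatedly in the Taylor expansion at $\lambda_+$ gives
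$$2\big(e^{8\gamma D^2}-1\big)\ge|d_K(\lambda_+)-d_K(\lambda_-)|\ge(3\tau/4)^{1/N}-(\tau/4)^{1/N}\ge c\gamma^{1/2}.$$
Hence $D\ge c\gamma^{-1/4}$, which is the claim. ∎

### 4.2 Descent Schedules

A descent schedule can take long steps only until the top of the spectrum has been learned. We show that these steps separate $\lambda_+$ from $\lambda_-$ only by leaving both far behind the top.

#### Proof of Theorem 1.4

Put $x_k=d_k(1)$, $y_k=d_k(\lambda_+)$ and $w_k=d_k(\lambda_-)$. Descent implies $0<d_k(\lambda)^N<2\lambda$ on $\Sigma$. The error at $\lambda_-$ is at least $\lambda_--\varepsilon$ at time $K$, and hence at all earlier times. So
$$w_k^N\le\lambda_-\quad\Longrightarrow\quad w_k^N\le\varepsilon . \tag{11}$$
In particular, $\alpha^N\le\varepsilon$.

Let $K_0\le K$ be the first index with $y_k^N\ge\lambda_+/3$. Up to $K_0$, the sequence $y_k$ is positive and increasing. By continuity in $\lambda$, $d_k>0$ on $[\lambda_+,1]$ for $k\le K_0$. The function $d^{N-1}(\lambda-d^N)$ increases in $\lambda$, and it increases in $d>0$ while $d^N\le\lambda/3$. Hence $0<w_k\le y_k$ for $k\le K_0$.

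*Step 1: the step sizes become bounded.* For $k<K_0$ and $\lambda\in[\lambda_+,1]$,
$$\eta_kd_k^m|d_k^N-\lambda|=d_k^{N-1}|d_{k+1}-d_k|\le|d_{k+1}^N-d_k^N|\le2|d_k^N-\lambda| .$$
The polynomial $d_k^N-\lambda$ is nonzero, so $\eta_kd_k^m\le2$ on the whole interval.

Let $k_1$ be the first index with $x_k^N\ge\frac12$, or $K_0$ if that is smaller. For $k\le k_1$ and $\lambda\in[\lambda_+,\frac12]$, we claim that
$$d_k(\lambda)-\alpha\le2\lambda(x_k-\alpha).$$
Indeed, at an index $k<k_1$ this inequality implies $d_k\le x_k$, and hence
$$d_{k+1}-d_k\le\eta_k\lambda x_k^{N-1}\le2\lambda(x_{k+1}-x_k).$$
The claim follows by induction, and it gives $d_{k_1}(\lambda)\le\alpha+3\lambda$.

For small $c$, we conclude that $y_*:=y_{k_1}\le\frac14(\lambda_+/3)^{1/N}$, so $k_1<K_0$. We also get $d_{k_1}(\lambda)^N<\lambda/2$ at $\lambda=1/100$. Since $x_{k_1}^N\ge\frac12$, some $\lambda_*\in[\frac1{100},1]$ satisfies $d_{k_1}(\lambda_*)^N=\lambda_*/2$.

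By descent, $d_k(\lambda_*)^N\ge1/200$ for $k\ge k_1$. Therefore $\eta_k\le2\cdot200^2$ for $k_1\le k<K_0$. The relative increments $r_k=y_{k+1}/y_k-1$ thus satisfy
$$r_k\le C\tau y_k^{N-2}\le1\qquad(k_1\le k<K_0). \tag{12}$$

*Step 2: comparing two separations.* Put $\omega_k=r_k/(1+r_k)$, and define
$$A_0=0,\qquad A_{k+1}=A_k+\omega_k\big((N-2)A_k+1\big).$$
By concavity of the logarithm,
$$\log\frac{1+r_ke^s}{1+r_k}\ge\omega_ks\qquad(s\in\mathbb R). \tag{13}$$

For $k<K_0$ we have $\lambda_--y_k^N\ge\tau/3$. So the relative increment of $w_k$ is at least $r_k(w_k/y_k)^{N-2}e^{-6\gamma/\tau}$. For $k<k_1$, the relative increment of $x_k$ is at least $r_k(x_k/y_k)^{N-2}/(2\lambda_+)$, and $1/(2\lambda_+)\ge e$. By (13) and induction,
$$\log\frac{y_k}{w_k}\le\frac{6\gamma}\tau A_k\quad(k\le K_0),\qquad \log\frac{x_k}{y_k}\ge A_k\quad(k\le k_1). \tag{14}$$
Moreover, $\omega_k\le\log(1+r_k)$ and $1+(N-2)\omega_k\le(1+r_k)^{N-2}$. For $k_1\le k<K_0$, this gives
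$$A_k\le\Big(\frac{y_k}{y_*}\Big)^{N-2}\Big(A_{k_1}+\log\frac{y_k}{y_*}\Big)\le2\Big(\frac{y_k}{y_*}\Big)^{N-2}\log\frac2{y_*}. \tag{15}$$

*Step 3: counting iterations.* Let $k_2$ be the first index with $y_k\ge2\varepsilon^{1/N}$. By (12) and $\varepsilon\le c\tau$, we have $k_2<K_0$. Then (11) gives $y_{k_2}/w_{k_2}\ge2$, and (14) gives $A_{k_2}\ge\tau/(9\gamma)$.

If $k_2\le k_1$, then (14) also gives $A_{k_2}\le\log(1/\varepsilon)$. This contradicts the assumption on $\gamma$. Hence $k_2>k_1$, and $y_{k_2}\le4\varepsilon^{1/N}$ by (12). Now (15) yields
$$\frac\tau{18\gamma}\le\Big(\frac{4\varepsilon^{1/N}}{y_*}\Big)^{N-2}\log\frac2{y_*}. \tag{16}$$

For $N\ge3$, (16) implies
$$y_*^{2-N}\ge\frac{c\,\tau}{\gamma\,\varepsilon^{1-2/N}\log\frac1{\gamma\varepsilon}} .$$
By (12), doubling $y_*$ takes at least $c\,y_*^{2-N}/\tau$ steps, and it happens by time $K_0$. This proves the bound.

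For $N=2$, use (12), (16) and $y_{K_0}\ge2\tau$ to get
$$C\tau K\ge\log\frac{y_{K_0}}{y_*}\ge\frac\tau{18\gamma}-\log\frac1\tau\ge\frac\tau{36\gamma},$$
which again proves the bound.

*The constant step size.* Let $\eta=1/(3N)$. By [1, Lemma 2.2], $d_k$ increases to $\lambda^{1/N}$ whenever $\alpha^N<\lambda\le1$ and $\eta<1/N$. So this is a descent schedule.

Put $\mathcal F(d)=\int_d^1s^{1-N}\,ds$. One step lowers $\mathcal F$ by at most $v(\lambda)$, where $v(\lambda)=\eta\lambda$ for $N\ge3$ and $v(\lambda)=\log(1+\eta\lambda)$ for $N=2$. While $d^N\le\lambda/2$, the actual decrease falls short of $v(\lambda)$ by little:

- For $N\ge3$, the decrease is at least $\eta(\lambda-d^N)(1+r)^{1-N}$, where $r=d^+/d-1$. So the shortfall is at most $C_\tau r$, and $\sum r\le2\log(1/\alpha)$.
- For $N=2$, the shortfall is at most $\eta d^2$. These terms grow geometrically and sum to at most $C_\tau$.

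In both cases, the total shortfall is at most $C_\tau\log(2+\mathcal F(\alpha))$. Once $d^N\ge\lambda/2$ with $\lambda\ge\lambda_+$, the error contracts by the factor $1-\eta\tau^2/4$ per step. All $\lambda\ge\lambda_+$ are therefore learned to accuracy $\varepsilon$ after
$$K=\Big\lceil\frac{\mathcal F(\alpha)}{v(\lambda_+)}+C_\tau\log\frac{2+\mathcal F(\alpha)}\varepsilon\Big\rceil$$
steps. For $\lambda\le\lambda_-$, the inequality $v(\lambda_-)\le(1-\gamma)v(\lambda_+)$ gives
$$\mathcal F(d_K)\ge\gamma\mathcal F(\alpha)-C_\tau\log\frac{2+\mathcal F(\alpha)}\varepsilon .$$
Choose $\alpha$ with $\mathcal F(\alpha)=C_\tau'\gamma^{-1}\varepsilon^{2/N-1}\log\frac1{\gamma\varepsilon}$ and $C'_\tau$ large. Then
$$\mathcal F(d_K)\ge\varepsilon^{2/N-1}\log\tfrac1\varepsilon\ge\mathcal F(\varepsilon^{1/N}),$$
so $d_K^N\le\varepsilon$. ∎

## 5 Discussion

The factorization and the identical initialization do not by themselves decide which eigenvalues are learned. With suitable step sizes, the same iteration produces low-rank approximations, their complements, or the inverse of the ground truth. From a small initialization, the slow separation of eigenvalues described in [1] is the price of never increasing the loss.

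Three questions remain open. First, Theorem 1.3 is sharp in $\gamma$ at fixed accuracy, but we have not determined the dependence on $\varepsilon$. Second, we do not know whether the square in Theorem 1.1(b) is necessary. Third, our schedules pass through very large iterates, and we do not know what bounded iterates can achieve. Because of this overshoot and the fine tuning of the step sizes, the construction is not meant as a practical algorithm. The lower bounds concern schedules fixed in advance and do not cover step sizes adapted to the ground truth.
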